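# Privacy Is Asymptotically Free for All Tests Exactly When Rare Events Can Be Extrapolated (dominated classes)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dominated distribution classes on which every hypothesis test has a differentially private counterpart with asymptotically the same power function and sample size. They are the classes in which any given probability of order $1/m$ can be estimated to vanishing relative error from $m$ samples. On such a class, every statistic of $n$ samples with a fixed number of outputs can be reproduced in law, under pure privacy, from $(1+o(1))n$ samples. On every other class, reproducing tests to a small tolerance $\gamma$ requires $\Omega(n/(\gamma\log(1/\gamma)))$ samples for infinitely many $n$, so subsample-and-aggregate is optimal up to a logarithm. The privacy parameter is fixed throughout, and the results are information-theoretic.

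## 1 Introduction

Fix a measurable space $\mathcal X$ and a class $\mathcal Q$ of distributions on it. The class is *dominated* if its members have densities with respect to one probability measure $\mu$. This holds on every countable domain and for every class of Lebesgue densities. We write TV for total variation distance.

A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(S)\in B]\le e^\varepsilon\Pr[M(S')\in B]+\delta$ for all events $B$ and all datasets $S,S'$ differing in one entry. When $\delta=0$ we write $\varepsilon$-DP.

**Definition 1.1.** A mechanism $M$ on $N$ samples *$\gamma$-simulates* a possibly randomized statistic $T:\mathcal X^n\to[K]$ if, for every $p\in\mathcal Q$, the law of $M$ under $p^N$ is within TV distance $\gamma$ of the law of $T$ under $p^n$. A *test* is a statistic with $K=2$.

A simulator of a test has the same level and the same power against every alternative, up to $\gamma$.

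Every learnable class is privately learnable. This is proved for countable domains in [Note] and for standard Borel domains in [AAB⁺26]. The proof produces private synthetic data, so it privatizes any analysis of a learnable class, at a large cost in samples. Smith [Smi11] showed that suitable asymptotically normal statistics can be privatized at no asymptotic cost. We ask for which classes this is true of *every* test. The answer is a condition that does not mention privacy.

**Definition 1.2.** Let
$$e(m)=\sup_{A\subseteq\mathcal X}\ \inf_{\hat a:\mathcal X^m\to[0,1]}\ \sup_{p\in\mathcal Q}\ \mathbb E_{S\sim p^m}\big|\hat a(S)-\min\{m\,p(A),1\}\big|,$$
where $A$ ranges over measurable sets. The class $\mathcal Q$ is *extrapolable* if $e(m)\to0$.

An event of probability $1/m$ occurs about once in $m$ samples, so counting its occurrences leaves a constant error. In an extrapolable class, the rest of the data determines its probability.

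**Theorem 1.3.** *Fix $\varepsilon>0$.*

1. *Suppose $\mathcal Q$ is dominated and extrapolable. For all $K\ge2$ and $\eta,\gamma>0$, and all sufficiently large $n$, every statistic $T:\mathcal X^n\to[K]$ is $\gamma$-simulated by an $\varepsilon$-DP mechanism on $\lceil(1+\eta)n\rceil$ samples.*
2. *Suppose $\mathcal Q$ is not extrapolable. There is $c=c(\mathcal Q,\varepsilon)>0$ such that, for every sufficiently small $\gamma>0$ and infinitely many $n$, some test on $n$ samples is not $\gamma$-simulated by any $(\varepsilon,\gamma)$-DP mechanism on at most $cn/(\gamma\log(1/\gamma))$ samples.*

Part 2 is tight up to the logarithm. Run a test on $k$ disjoint batches, and if $j$ of them accept, accept with probability $(j+1/\varepsilon)/(k+2/\varepsilon)$. This is $\varepsilon$-DP and has bias at most $1/(\varepsilon k)$, so $\lceil1/(\varepsilon\gamma)\rceil n$ samples always suffice. Every dominated class therefore has overhead either at most $1+o(1)$ or $\tilde\Theta(1/\gamma)$, and which case holds does not depend on $\varepsilon$.

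Part 1 extends to estimators, with no assumption on their bias or limit law.

**Corollary 1.4.** *Let $\mathcal Q$ be dominated and extrapolable, let $\theta:\mathcal Q\to[0,1]^d$, and let $a>0$. Suppose the estimators $T_n$ make $n^a(T_n-\theta(p))$ tight, uniformly in $n$ and $p$. For all $\varepsilon,\eta,\gamma>0$ and all large $n$, there is an $\varepsilon$-DP estimator $T_n'$ on $\lceil(1+\eta)n\rceil$ samples such that, for every $p\in\mathcal Q$, the two laws have a coupling with*
$$\Pr\big[n^a\|T_n'-T_n\|_\infty>\gamma\big]\le\gamma.$$

Extrapolability requires neither finite dimension nor learnability.

**Proposition 1.5.** *The following classes are extrapolable.*

- *(a) Any class whose log-densities form a totally bounded subset of $L^\infty(\mu)$. An example is a Hölder ball on $[0,1]^d$, of any positive smoothness, with densities bounded below by a positive constant.*
- *(b) The Gaussians $N(\theta,I_d)$, over all $d\ge1$ and $\theta\in\mathbb R^d$.*
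- *(c) For fixed $R$, all mixtures of Gaussians $N(\theta,I_d)$ with $\|\theta\|_2\le R$, over all $d\ge1$.*

*The following are not: the Bernoulli distributions; the uniform distributions on $[0,\theta]$ for $1\le\theta\le2$; and the nonincreasing densities on $[0,1]$ with values in $[1/2,2]$.*

In (b) and (c), each distribution lives on one $\mathbb R^d$, and the domain is the disjoint union of these spaces. The sample size at which Theorem 1.3 takes effect is thus independent of the dimension.

For the classes in (a), a separate argument handles density estimation itself and preserves the exact minimax constant. Let $R_n=\inf_{\hat p}\sup_{p\in\mathcal Q}\mathbb E\|\hat p-p\|_1$ be the non-private minimax risk on $n$ samples, where estimates need not integrate to one.

**Theorem 1.6.** *Let $\mathcal Q$ be an infinite class as in Proposition 1.5(a). For all $\varepsilon,\eta,\gamma>0$ and all large $n$, some $\varepsilon$-DP estimator on $\lceil(1+\eta)n\rceil$ samples has worst-case $L^1$ risk at most $(1+\gamma)R_n$.*

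## 2 Non-private-to-private conversion for extrapolable classes

By duality, it will suffice to solve Bayesian decision problems. An *instance of size $n$* is a random pair $(p,u)$ with finitely many possible values. Here $p$ is a distribution on a fixed finite set, and $u\in[0,1]^K$ lists the utilities of $K$ actions. We require:

> **(E)** For every $m\le n$ and every subset $A$, some $[0,1]$-valued estimator on $m$ samples estimates $\min\{mp(A),1\}$ with expected error at most $e(m)+2/n$, for every possible $p$.

For a finite multiset $Y$, the posterior mean utility is
$$f(Y)=\frac{\mathbb E\big[u\prod_{y\in Y}p(y)\big]}{\mathbb E\big[\prod_{y\in Y}p(y)\big]}\in[0,1]^K,$$
with $f(Y)=0$ if the denominator vanishes. The best non-private expected utility on $n$ samples is $\mathrm{opt}_n=\mathbb E\max_a f_a(X_1,\dots,X_n)$.

---
**Algorithm 1** Private decision rule $M$

**Input:** $N=\lceil(1+\eta)n\rceil$ samples; the function $f$; parameters $t_0,w,L,k,\gamma$.
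**Output:** An action in $[K]$.

1. Draw $\nu\sim\mathrm{Poisson}(n(t_0+w))$. If $\nu>N$, return $1$. Otherwise let $Y$ be the multiset of the first $\nu$ samples.
2. Define $F$ on all finite multisets as follows. Give each point an independent uniform time in $[0,t_0+w]$, and draw $z$ uniformly from $[0,1]$. At each checkpoint $t_l=t_0+(l-1+z)w/(2L)$, $l\in[L]$, evaluate $f$ on the points that have arrived. Let $F$ be the expected average of these $L$ vectors.
3. Let $G$ be the set of multisets at which deleting any $k$ or fewer points changes $F$ by at most $\gamma$ in $\ell_\infty$.
4. Set $F_a^*(Y)=\inf_{Y'\in G}\{F_a(Y')+|Y\triangle Y'|/k\}$, or $0$ if $G$ is empty.
5. **Return** $a$ with probability proportional to $\exp(\varepsilon kF^*_a(Y)/4)$.

---

### 2.1 Approach

We want to show that the posterior is close, on typical data, to a function of low worst-case sensitivity.

Reveal the data in continuous time. The posterior is a bounded martingale, so it makes few large jumps. At a typical time, the set of points that would cause a large jump therefore has probability $O(1/n)$. Such a point is informative only because the probability of this set is correlated with $u$.

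In an extrapolable class, $o(n)$ further samples reveal that probability. But at a typical time, $o(n)$ further samples barely move the posterior. So the set should have probability $o(1/n)$, and a typical dataset should avoid it.

There are two difficulties. The correlation might come from unlikely values of $p$ that give the set a very large mass. We exclude this by considering only points that are influential at two separated checkpoints. We also need stability under every choice of $k$ deletions, where a union bound would cost $n^k$. The random times in Step 2 avoid this cost, because they discard any given $k$ points with constant probability.

We use two standard facts.

**Fact 2.1** (Mecke equation, Theorem 4.1 of [LP17]). *For a Poisson process $\omega$ with $\sigma$-finite intensity $\lambda$ and measurable $g\ge0$,*
$$\mathbb E\sum_{y\in\omega}g(y,\omega-y)=\mathbb E\int g(y,\omega)\,\lambda(dy).$$

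**Fact 2.2** (Exponential mechanism [MT07]). *Suppose each of $K$ scores changes by at most $s$ when one entry is replaced. Sampling an index with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/(2s))$ is $\varepsilon$-DP. Its expected score is within $(2s/\varepsilon)\log K$ of the maximum.*

### 2.2 Analysis of the decision rule

**Proposition 2.3.** *Suppose $e(m)\to0$. Fix $K\ge2$, $\varepsilon,\gamma>0$ and $\eta\in(0,1]$. For all large $n$ and every instance of size $n$, Algorithm 1 with suitable parameters is $\varepsilon$-DP and satisfies $\mathbb E\,u_M\ge\mathrm{opt}_n-6\gamma$.*

It suffices to prove this along an arbitrary sequence of instances, one for each $n$. All limits below are taken along that sequence.

Given $(p,u)$, let points $(x,t)$ arrive as a Poisson process with intensity $np(x)\,dt$. Let $\Pi_t$ be the multiset of values $x$ that have arrived by time $t$. Let $\mathcal F_t$ be generated by the process up to time $t$ and the independent offset $z$. Then $f(\Pi_t)=\mathbb E[u\mid\mathcal F_t]$. Hence $v(t)=\mathbb E\|f(\Pi_t)\|_2^2$ is nondecreasing, lies in $[0,K]$, and satisfies
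$$\mathbb E\|f(\Pi_{t'})-f(\Pi_t)\|_2^2=v(t')-v(t)\qquad(t\le t').$$

The parameters are as follows.

- $k=\lceil4\log K/(\varepsilon\gamma)\rceil$, $L=\lceil4k/\gamma\rceil$ and $\tau=1/L$.
- $w=\eta/(3\lceil K/\gamma^2\rceil)$, and $\xi=w/(2L)$ is the spacing of the checkpoints.
- By pigeonhole, choose $[t_0,t_0+w]\subseteq[1+\eta/3,\,1+2\eta/3]$ with
$$v(t_0+w)-v(t_0)\le\gamma^2.\tag{1}$$

Only $t_0$ depends on $n$ or on the instance. The *influential* points for a multiset $Y$ are
$$I(Y)=\{x:\|f(Y+x)-f(Y)\|_\infty>\tau\}.$$
Let $\omega$ be the process, with its times, restricted to $[0,t_0+w/2]$. Let $D(\omega)$ be the set of points lying in at least two of $I(\Pi_{t_1}),\dots,I(\Pi_{t_L})$. We suppress its dependence on $z$.

**Lemma 2.4.** *$n\,p(D(\omega))\to0$ in probability.*

*Proof.* Fix $j<l$, an action $a$ and a sign $\sigma\in\{\pm1\}$. Put
$$B_0=I(\Pi_{t_j})\cap\big\{x:\sigma\big(f_a(\Pi_{t_l}+x)-f_a(\Pi_{t_l})\big)>\tau\big\}.$$
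A fixed number of such sets cover $D(\omega)$, so it suffices to show that $np(B_0)\to0$ in probability.

*Truncation.* The squared jumps of the martingale $f(\Pi_t)$ have expected sum at most $K$. Counting the jumps larger than $\tau$ by Fact 2.1 gives
$$\mathbb E\int_0^\infty np(I(\Pi_t))\,dt\le K/\tau^2.$$
Put $y=np(I(\Pi_{t_j}))$. Since $t_j$ is uniform on an interval of length $\xi$, we get $\mathbb E[\xi y]\le K/\tau^2$.

Let $Z$ count the arrivals in $I(\Pi_{t_j})$ during $(t_j,t_j+\xi]$. Given $p$ and $\mathcal F_{t_j}$, this count is Poisson with mean $\xi y$. Fix $R>0$. Let $B=B_0$ if $Z\le R$ and $B=\emptyset$ otherwise, and put $W=np(B)$. The set $B$ is $\mathcal F_{t_l}$-measurable, and
$$\Pr[B\ne B_0]\le\frac{K}{\tau^2R},\qquad \mathbb EW^2\le C_R:=\sup_{b\ge0}\,b^2\Pr[\mathrm{Poisson}(\xi b)\le R]<\infty.\tag{2}$$
It now suffices to prove that $\mathbb EW\to0$ for each fixed $R$.

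*Influence implies correlation.* By the definition of $f$,
$$\mathbb E[u_a\,p(x)\mid\mathcal F_{t_l}]=f_a(\Pi_{t_l}+x)\,\mathbb E[p(x)\mid\mathcal F_{t_l}].$$
Summing over $x\in B$ yields
$$\tau\,\mathbb EW\le\sigma\,\mathbb E\big[(u_a-f_a(\Pi_{t_l}))W\big].\tag{3}$$

*Extrapolation removes the correlation.* Fix $\zeta\in(0,1/2)$ and let $m=\lceil\zeta n\rceil$. Apply the estimator in (E) for the set $B$ to the first $m$ arrivals after $t_l$. Let $\hat W$ be $n/m$ times its output, or $0$ if fewer than $m$ points arrive during $(t_l,t_l+2\zeta]$. The latter event has probability $o(1)$.

Given $p$ and $\mathcal F_{t_l}$, the new arrivals are i.i.d. from $p$. So $\hat W-\min\{W,n/m\}\to0$ in $L^1$. Both terms lie in $[0,1/\zeta]$, so the convergence also holds in $L^2$. With (2), this gives
$$\mathbb E|W-\hat W|\le\zeta C_R+o(1),\qquad\mathbb E\hat W^2\le C_R+o(1).$$
Averaging over the offset $z$,
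$$\mathbb E\|f(\Pi_{t_l+2\zeta})-f(\Pi_{t_l})\|_2^2\le\frac1\xi\int_0^\infty\big(v(t+2\zeta)-v(t)\big)\,dt\le\frac{2\zeta K}{\xi}.$$

Replace $W$ by $\hat W$ on the right side of (3), at a cost of at most $\mathbb E|W-\hat W|$. Since $\hat W$ is $\mathcal F_{t_l+2\zeta}$-measurable, we may then replace $u_a$ by $f_a(\Pi_{t_l+2\zeta})$. Cauchy–Schwarz gives
$$\limsup_{n\to\infty}\ \tau\,\mathbb EW\le\zeta C_R+\sqrt{2\zeta KC_R/\xi}.$$
Letting $\zeta\to0$ completes the proof. $\square$

**Lemma 2.5.** *For $Y=\Pi_{t_0+w}$, we have $\Pr[Y\in G]\to1$.*

*Proof.* Write $\bar f(\omega)=\frac1L\sum_lf(\Pi_{t_l})$. Given $(p,Y)$, the arrival times are independent and uniform, so $F(Y)=\mathbb E[\bar f(\omega)\mid p,Y]$.

By Lemma 2.4, there are $\kappa_n\to0$ with $\Pr[np(D(\omega))>\kappa_n]\to0$. Given $p$ and $z$, call a configuration $\omega$

- *heavy* if $np(D(\omega))>\kappa_n$;
- *exposed* if it contains a point $(x,t)$ such that $\omega'=\omega-(x,t)$ is not heavy and $x\in D(\omega')$;
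- *bad* if it is heavy or exposed.

Fact 2.1 bounds the probability of being exposed by $(t_0+w/2)\kappa_n\le2\kappa_n$. Thus $\beta:=\Pr[\omega\text{ is bad}\mid p,Y]$ tends to zero in probability.

Suppose that neither $\omega$ nor $\omega'=\omega-(x,t)$ is bad. Then $x\notin D(\omega')$, so $x$ is influential at no more than one checkpoint of $\omega'$. Therefore
$$\|\bar f(\omega)-\bar f(\omega')\|_\infty\le\tau+1/L=2/L.\tag{4}$$

Condition on $(p,Y)$, label the points of $Y$, and take any set $S$ of at most $k$ of them. Let $\omega_{-S}$ be $\omega$ with these points omitted. It has the law of $\omega$ conditioned on all points of $S$ arriving after $t_0+w/2$. That event has probability at least $(w/4)^k$, so $\omega_{-S}$ is bad with probability at most $\beta(4/w)^k$.

Omit the points of $S$ one at a time. Apply this probability bound to each of the at most $k+1$ configurations, and apply (4) when none of them is bad. This gives
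$$\|F(Y)-F(Y-S)\|_\infty\le2k/L+(k+1)\beta(4/w)^k.$$
The right side does not depend on $S$, and it is at most $\gamma$ with probability tending to one. $\square$

*Proof of Proposition 2.3.* For every value of $\nu$, replacing one input changes each $F_a^*$ by at most $2/k$. Privacy follows from Fact 2.2.

For utility, note that $n\le\nu\le N$ with probability $1-o(1)$. Up to an $o(1)$ error, we may therefore take $Y=\Pi_{t_0+w}$, and we have $\mathbb E\max_af_a(Y)\ge\mathrm{opt}_n-o(1)$. By (1) and Jensen's inequality, $\mathbb E\|F(Y)-f(Y)\|_\infty\le\gamma$.

For $Y\in G$ we claim that
$$F_a(Y)-2\gamma\le F_a^*(Y)\le F_a(Y).$$
The upper bound comes from taking $Y'=Y$. For the lower bound, a competitor $Y'\in G$ with $|Y\triangle Y'|>k$ contributes more than $1$. For any other competitor, both $F_a(Y)$ and $F_a(Y')$ are within $\gamma$ of $F_a(Y\cap Y')$.

The exponential mechanism loses at most $\gamma$ in expected score. Combining these bounds with Lemma 2.5,
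$$\mathbb E\,u_M\ge\mathbb E f_M(Y)-o(1)\ge\mathrm{opt}_n-2\gamma-2\gamma-\gamma-o(1).\qquad\square$$

### 2.3 Proof of the upper bound

*Proof of Theorem 1.3, part 1.* We may assume $\eta\le1$. Identify a mechanism with its output probabilities $\psi=(\psi_a)_{a\in[K]}$. Let $\mathcal M$ be the closure in $L^2(\mu^N)^K$ of the set of $(\varepsilon/2)$-DP mechanisms. It is convex, closed and bounded, hence weakly compact. The maps $\psi\mapsto\int\psi_a\,dp^N$ are weakly continuous on $\mathcal M$, because $0\le\psi_a\le1$ and the density of $p^N$ can be approximated in $L^1$ by bounded functions.

Every $\psi\in\mathcal M$ has a version that is $\varepsilon$-DP on all inputs. To see this, take $(\varepsilon/2)$-DP mechanisms converging to $\psi$ almost everywhere, and let $\tilde\psi_a$ be their pointwise upper limits. Each $\tilde\psi_a$ changes by a factor of at most $e^{\varepsilon/2}$ between neighbors, and so does their sum. The sum is at least $1$ everywhere and equals $1$ almost everywhere. Dividing by it gives the required version.

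It remains to find $\psi\in\mathcal M$ such that
$$\Pr_{p^N}[\psi\text{ outputs an element of }B]\ge\Pr_{p^n}[T\in B]-\gamma\tag{5}$$
for all $p\in\mathcal Q$ and $B\subseteq[K]$. By compactness, it suffices to satisfy finitely many of these constraints. By the minimax theorem, it then suffices to satisfy (5) on average over an arbitrary finitely supported random pair $(p,B)$. Put $u_a=\mathbf 1\{a\in B\}$.

Choose a finite partition of $\mathcal X$ such that each possible $p$ is within TV distance $n^{-2}$ of the distribution $p'$ obtained by averaging its density over each cell. From the cell of a sample from $p$, we can generate a sample from $p'$ by drawing from $\mu$ within that cell. Any procedure on at most $n$ samples can thus be reproduced from cell labels, up to TV error $1/n$.

It follows that the cell labels form an instance of size $n$ satisfying (E), with $\mathrm{opt}_n\ge\mathbb E\,u_T-1/n$. Apply Proposition 2.3 with parameters $\varepsilon/2$ and $\gamma/7$. This gives the averaged form of (5) for all $n$ beyond a threshold that depends on neither $T$ nor the prior. $\square$

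## 3 Private tests yield extrapolation

We simulate the test that asks whether a small sample hits $A$. We then average the private simulator over all subsamples of a larger dataset. Privacy forces this average to have small relative variance.

**Lemma 3.1.** *Let $t\in(0,1/2]$, $\Lambda=\log(2/t)$ and $C=2e^\varepsilon$, and suppose $4C\Lambda\le r\le m$. Let $\psi:\mathcal X^r\to[0,1]$ be the acceptance probability of a symmetric $(\varepsilon,t)$-DP test. For any $p$ and $S\sim p^m$, let $U$ be the average of $\psi$ over all $r$-element subsamples of $S$. Then*
$$\operatorname{Var}U\le(\mathbb EU+t)^2\big(e^{8C\Lambda r/m}-1\big).$$

*Proof.* Let $g=\psi+t$. This function takes values in $[t,2]$ and changes by a factor of at most $C$ between neighbors. Put $g_j=\mathbb E[g\mid X_1,\dots,X_j]$.

Fix $j<r$ and $X_1,\dots,X_j$. Consider the distribution of the other $r-j$ coordinates that has density $g/g_j$ with respect to $p^{r-j}$. This density is at most $2/t$, so its relative entropy is at most $\Lambda$. By symmetry, all its one-coordinate marginals have the same density $q=g_{j+1}/g_j$, and $q\le C$.

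Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence $\int q\log q\,dp\le\Lambda/(r-j)$. Since $q\log q-q+1\ge(q-1)^2/(2C)$ on $[0,C]$, we obtain
$$\mathbb E[g_{j+1}^2\mid X_1,\dots,X_j]\le g_j^2\Big(1+\frac{2C\Lambda}{r-j}\Big).$$
For $j\le r/2$, it follows that
$$\mathbb Eg_j^2\le g_0^2\,e^{4C\Lambda j/r}.\tag{6}$$
The same bound holds for $j>r/2$, because $\mathbb Eg_j^2\le2g_0\le g_0^2e^\Lambda$.

Let $J$ be the size of the intersection of two independent uniform $r$-subsets of $[m]$. Then $\mathbb E(U+t)^2=\mathbb Eg_J^2$. The moment generating function of $J$ is at most that of $\mathrm{Binomial}(r,r/m)$ [Hoe63, Theorem 4]. Using (6) and $4C\Lambda/r\le1$,
$$\mathbb E(U+t)^2\le g_0^2\exp\Big(\frac{r^2}{m}\big(e^{4C\Lambda/r}-1\big)\Big)\le g_0^2\,e^{8C\Lambda r/m}.$$
Finally, $g_0=\mathbb EU+t$. $\square$

We will also use the elementary inequality
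$$|\min\{y,1\}-\min\{b,1\}|\le\frac{|y-b|}{\max\{b,1\}}\qquad(y,b\ge0).\tag{7}$$

*Proof of Theorem 1.3, part 2.* There is $e_0\in(0,1]$ with $e(m)\ge e_0$ for infinitely many $m$. Choose $c_0\in(0,1)$ with $2\sqrt{e^{8Cc_0}-1}\le e_0/4$, and let $\gamma\le e_0^2/64$. For a large $m$ with $e(m)\ge e_0$, set
$$n=\lceil8\gamma m/e_0\rceil,\qquad t=n/m,\qquad r=\lfloor c_0m/\log(2/t)\rfloor.$$
Then $\gamma/t\le e_0/8$ and $t\le e_0/4$, and $r$ is in the range required by Lemma 3.1.

Suppose every test on $n$ samples is $\gamma$-simulated by an $(\varepsilon,\gamma)$-DP mechanism on $r$ samples. Given $A$, simulate the test that accepts when some sample lies in $A$. Symmetrize the simulator by permuting its input at random. Form $U$ as in Lemma 3.1, and put $b=\mathbb EU/t$. The lemma and (7) give
$$\mathbb E\big|\min\{U/t,1\}-\min\{b,1\}\big|\le\frac{1+b}{\max\{b,1\}}\sqrt{e^{8Cc_0}-1}\le e_0/4.$$

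Write $a=mp(A)$. The original test accepts with probability between $1-e^{-ta}$ and $ta$. Therefore
$$|\min\{b,1\}-\min\{a,1\}|\le t/2+\gamma/t\le e_0/4.$$
The estimator $\min\{U/t,1\}$ does not depend on $p$, and $A$ was arbitrary. So $e(m)\le e_0/2$, which is a contradiction.

A mechanism can ignore extra samples, so some test needs more than $r$ of them. For large $m$, we have $r\ge cn/(\gamma\log(1/\gamma))$, where $c$ depends only on $e_0$ and $\varepsilon$. $\square$

## 4 Applications

### 4.1 Estimators

*Proof of Corollary 1.4.* We first locate $\theta(p)$ to within $Hn^{-a}$, for a large constant $H$. By tightness, there is $C$ with $\Pr[\|T_b-\theta(p)\|_\infty\ge Cb^{-a}]\le1/4$ for all $b$ and $p$.

For each coordinate, maintain an interval, starting with $[0,1]$. When its length is $\ell$, take fresh batches of size $b=\lceil(6C/\ell)^{1/a}\rceil$. Each batch votes on which side of the midpoint its estimate falls. Keep the left or the right two-thirds of the interval according to the majority, after adding Laplace noise of scale $1/\varepsilon$ to the count. Stop when $\ell\le Hn^{-a}$.

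If the parameter lies in the middle third, either choice retains it. Otherwise each vote is correct with probability at least $3/4$. In the $j$-th step from the end, $O(j)$ batches reduce the failure probability to $\gamma2^{-j}/(4d)$, with a constant depending on $\varepsilon,\gamma,d$. In that step $\ell\ge(3/2)^{j-1}Hn^{-a}$. So the search uses $O(nH^{-1/a}+\log^2n)$ samples in total.

Choose $H$ so that this is at most $\eta n/3$ for large $n$, and so that $\Pr[\|T_n-\theta(p)\|_\infty>Hn^{-a}]\le\gamma/4$. Let $\theta_0$ be the vector of final midpoints.

Round $n^a(T_n-\theta_0)$ to the nearest point of a fixed finite $\gamma$-net of $[-2H,2H]^d$. For each value of $\theta_0$, Theorem 1.3 provides a $(\gamma/4)$-simulator of this statistic on $\lceil(1+\eta/2)n\rceil$ fresh samples. Multiply its output by $n^{-a}$ and add $\theta_0$.

The three failure probabilities sum to at most $3\gamma/4$. Each sample enters exactly one $\varepsilon$-DP step, and the allocation of samples to steps is fixed in advance. The estimator is therefore $\varepsilon$-DP. $\square$

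### 4.2 Recognizing extrapolable classes

We use Gaussian hypercontractivity [OD14, Chapters 9 and 11] in two forms. The Ornstein–Uhlenbeck operator with correlation $\rho$ is a contraction from $L^{1+\rho^2}$ to $L^2$. A polynomial $g$ of degree at most $D$ satisfies $\|g\|_4\le3^{D/2}\|g\|_2$.

*Proof of Proposition 1.5.* (a) The closure of the set of log-densities in $L^\infty(\mu)$ is compact. The map from this closure to distributions is injective and TV-continuous, so its inverse is uniformly continuous. Thus, for every $\tau>0$, there is $\alpha>0$ such that
$$p,q\in\mathcal Q,\quad\mathrm{TV}(p,q)\le\alpha\quad\Longrightarrow\quad\|\log(p/q)\|_\infty\le\tau.\tag{8}$$
The class is totally bounded in TV, so selection from a finite net finds such a $q$ with probability tending to one, uniformly in $p$. By (7), the estimate $\min\{mq(A),1\}$ then has error at most $e^\tau-1$. The Hölder example follows from the Arzelà–Ascoli theorem.

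(b) Let $\bar X$ be the sample mean, and let $V$ be the probability of $A$ under $N(\bar X,(1-1/m)I_d)$. Then $\mathbb EV=p(A)$. Hypercontractivity with $\rho=m^{-1/2}$ gives $\mathbb EV^2\le p(A)^{2-2/(m+1)}$.

Output $\min\{mV,1\}$. If $p(A)\ge m^{-2}$, the relative variance of $V$ is at most $m^{4/(m+1)}-1=o(1)$, and (7) applies. Otherwise both $mp(A)$ and $\mathbb E[mV]$ are at most $1/m$.

(c) Let $\phi=N(0,I_d)$, and take all norms with respect to $\phi$. Hölder's inequality gives $\phi(A)\le e^{2R^2}q(A)^{4/5}$ for each component $q=N(\theta,I_d)$. If $\phi(A)>m^{-3/4}$, then for large $m$ every mixture has $p(A)\ge1/m$, and we output $1$.

Suppose instead that $\phi(A)\le m^{-3/4}$. The degree-$j$ Hermite component of $dp/d\phi$ has $L^2$ norm at most $R^j/\sqrt{j!}$. Hence $\|dp/d\phi\|_2\le e^{R^2/2}$. Also, for some $D=o(\log m)$, the part of $dp/d\phi$ above degree $D$ has norm at most $m^{-2}$.

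Let $g$ be the projection of $\mathbf 1_A$ onto degrees at most $D$. Then $|\mathbb E_pg-p(A)|\le m^{-2}$. From $\|g\|_2^2=\langle g,\mathbf 1_A\rangle\le\|g\|_4\,\phi(A)^{3/4}$ and hypercontractivity,
$$\|g\|_4\le3^D\phi(A)^{3/4}\le m^{-9/16+o(1)}.$$
Since $\mathbb E_pg^2\le\|dp/d\phi\|_2\|g\|_4^2$, the sum $\sum_{i\le m}g(X_i)$ has standard deviation at most $m^{-1/16+o(1)}$. Its bias as an estimate of $mp(A)$ is at most $1/m$. Clip it to $[0,1]$. None of these bounds depends on $d$.

For the negative examples, we give $p,q,A$ with $\mathrm{TV}(p,q)\le1/m$ whose targets in Definition 1.2 differ by at least $1/2$. Since $p^m$ and $q^m$ overlap in mass at least $(1-1/m)^m$, this keeps $e(m)$ bounded away from zero.

- Take Bernoulli parameters $0$ and $1/m$, with $A=\{1\}$.
- Take the uniform distributions with $\theta=1$ and $\theta=1+1/m$, with $A=(1,2]$.
- Take the density equal to $3/2$ on $[0,1/2]$ and $1/2$ afterwards. Compare it with its modification equal to $1$ on $[\frac12-\frac1m,\frac12+\frac1m]$, with $A=(\frac12,\frac12+\frac1m]$. $\square$

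### 4.3 Density estimation

**Fact 4.1** (Private hypothesis selection [BKSW19]). *Let $\mathcal H$ be a finite set of distributions, one of which is within TV distance $\alpha$ of $p$. An $\varepsilon$-DP algorithm finds a member within $4\alpha$ of $p$, with probability $1-\beta$, from $O\big((\alpha^{-2}+(\alpha\varepsilon)^{-1})\log(|\mathcal H|/\beta)\big)$ samples.*

*Proof of Theorem 1.6.* We begin with a bound on medians. Let $J$ be odd, and let $V,V_1,\dots,V_J$ be i.i.d. with finite support. Let $\hat V$ be the median of $V_1,\dots,V_J$. Then
$$\mathbb E|V-\hat V|\le(1+3/\sqrt J)\min_c\mathbb E|V-c|.\tag{9}$$
To prove this, let $H$ and $\hat H$ be the distribution functions of $V$ and $\hat V$. The left side is $\int H(1-\hat H)+\hat H(1-H)$, and the minimum on the right is $\int\min\{H,1-H\}$. Where $H<1/2$, the integrands differ by $\hat H(1-2H)$. Markov's and Chebyshev's inequalities give $\hat H\le2H$ and $\hat H\le4H/(J(1-2H)^2)$. Their geometric mean bounds the difference by $3H/\sqrt J$. The case $H>1/2$ is symmetric.

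Next, $R_n\ge e^{-o(n)}$. Indeed, for each $c>0$, the class contains distinct $p,q$ with $\|\log(p/q)\|_\infty\le c$. These force $R_n\ge e^{-cn}\|p-q\|_1/2$.

Fix an odd $J$ with $3/\sqrt J\le\gamma/2$, and put $\tau=\varepsilon/(4J)$. By (8) and Fact 4.1, we can use $\lfloor\eta n\rfloor$ samples to select privately, from a fixed finite net, a distribution $q$ with $\|\log(p/q)\|_\infty\le\tau$. The failure probability is $e^{-\Omega(n)}=o(R_n)$.

Let $\mathcal Q'$ be a finite TV-net, of radius $R_n/n^2$, of the members of $\mathcal Q$ satisfying this bound. Choose their densities so that the bound holds everywhere.

For any prior on $\mathcal Q'$, draw $J$ densities independently from the posterior given $n$ fresh samples, and output their pointwise median. Replacing one sample changes each posterior probability by a factor of at most $e^{4\tau}$, so this is $\varepsilon$-DP. Apply (9) conditionally on the data at each point of $\mathcal X$, and integrate. The Bayes risk is at most $1+\gamma/2$ times the optimal Bayes risk, hence at most $(1+\gamma/2)R_n$.

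By the minimax theorem, a mixture of such mechanisms has risk at most $(1+2\gamma/3)R_n$ at every member of $\mathcal Q'$. Its outputs have $L^1$ norm at most $e^\tau$. Passing from the net to the true $p$ therefore costs $O(R_n/n)$, and failure of the first stage costs $o(R_n)$. The two stages use disjoint samples, so their combination is $\varepsilon$-DP. $\square$

## 5 Discussion

The starting point was the observation of [Note, AAB⁺26] that a private procedure can be required to match the law of a non-private one, without matching its value on the given dataset. Their hypothesis, learnability, is incomparable with extrapolability. The Bernoulli class is learnable and not extrapolable, while the class in Proposition 1.5(b) is extrapolable and not learnable.

The closest earlier result is Smith's [Smi11], for asymptotically normal statistics with bias and moment bounds. Awan and Cai [AC20] build on it to obtain efficient synthetic data in regular parametric models. Those results impose conditions on the statistic or require a smooth parametrization. Theorem 1.3 gives a necessary and sufficient condition on the class. Private testing rates are known up to constant factors for simple hypotheses [CKM⁺19] and for specific composite problems, such as smooth two-sample testing [Kim26]. Unlike ours, those results also track the dependence on $\varepsilon$. Black-box wrappers [CD20, LRSS25] are accurate when the given statistic is stable under deletions. Lemmas 2.4 and 2.5 construct a stable replacement for a statistic that need not be stable.

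Several ingredients come from earlier work:

- The duality in Section 2.3 is a version of Le Cam's randomization criterion [LC86].
- The choice of window in (1) is an energy-increment argument, as in correlation rounding [RT12].
- Stability through subsampling appears in [NRS07, TS13], and Lipschitz extensions for privacy appear in [KNRS13].
- The baseline after Theorem 1.3 is subsample-and-aggregate with a private Bernoulli sampler, in the sense of [RSSS21].
- Lemma 3.1 is a small-set expansion bound in the spirit of hypercontractivity for global functions [KLLM24].
- The privacy of posterior sampling under bounded likelihood ratios is from [DNMR14, WFS15].

The simulators are obtained by duality, and we claim no bound on their running time. We also give no explicit threshold on $n$. Some restriction on the output in Theorem 1.3 is necessary. Point masses on $\mathbb N$ are extrapolable, yet group privacy prevents any pure DP mechanism from simulating the statistic $X_1$ to a tolerance below $1$. It remains open how fast $K$ may grow, and $\varepsilon$ may shrink, in terms of the decay of $e(m)$.
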